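\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}
\title{Distributed Online Classification with Context Information
at the Centralized Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed online classification, each of $M$ learners labels its
data stream by applying one of its own classification functions or by
calling another learner. For accuracies that are $\alpha$-H\"older in a
$d$-dimensional context, Tekin and van der Schaar proved a regret bound
of order $T^{(2\alpha+d)/(3\alpha+d)}\log T$, and later asked whether
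decentralization forces a worse time order than centralized learning.
We show that it does not, even if a called learner is never given a
label and the calls are the only communication. For arbitrary context
arrivals, we give a horizon-free algorithm with regret
$O(T^{(\alpha+d)/(2\alpha+d)})$, with no logarithmic factor. On every
individual context sequence, its guarantee matches a lower bound for a
centralized learner who knows that sequence, up to a factor depending
only on $\alpha$ and $d$. For i.i.d.\ arrivals with known continuous
positive densities, we show that there is no gap even in the leading
constant: the learners can reproduce the worst-case regret of any
controller that pools all data, labels and classification functions, up
to lower order terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Intrusion detection, video surveillance and patient monitoring all
produce streams of data at many sites at once. Each site owns a few
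classification functions. Their accuracies are unknown and depend on the
context of the data, such as its time or origin. A site can often do
better by paying another site to classify an instance, but it then
neither selects nor sees the function that is applied.

Tekin and van der Schaar \cite{TS13} formulated this problem as a
cooperative contextual bandit with $M$ learners, each owning at most
$F_{\max}$ functions. Their algorithm, CoS, trains the other learners
before it evaluates them. Their main theorem bounds the regret of each
learner by
\[
O\big(MF_{\max}\,T^{\frac{2\alpha+d}{3\alpha+d}}\log T\big).
\]
A single learner with access to all functions has the smaller exponent
\[
\gamma:=\frac{\alpha+d}{2\alpha+d}.
\]
In \cite{TS15} the same authors asked for lower bounds, and whether
informational asymmetry creates a gap between the two problems.

We answer this question with less feedback than CoS uses. The true label
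stays where the instance arrived, and no counters or rewards are
attached to a call. Let $K$ be the total number of functions. The
results are as follows.
\begin{enumerate}
\item \emph{Arbitrary arrivals.} With the prior knowledge of CoS, and
without the horizon, every learner can achieve regret
$O((MF_{\max})^{1-\gamma}T^\gamma)$ (Corollary \ref{cor:worst} and
Remark \ref{rem:L}). For $\alpha=d=1$, this replaces
$MF_{\max}T^{3/4}\log T$ by $(MF_{\max})^{1/3}T^{2/3}$.
\item \emph{Optimality on every sequence.} If the H\"older constant is
known, the regret is at most a constant times an explicit function
$\Psi$ of the learner's context sequence (Theorem \ref{thm:upper}). On
every sequence, a centralized learner with the same number of arms
suffers at least a constant times $\Psi$ (Theorem \ref{thm:lower}).
\item \emph{The leading constant.} For i.i.d.\ arrivals with known
continuous positive densities, any centralized controller that sees all
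$M$ streams can be converted into a distributed algorithm with the same
worst-case regret up to a factor $1+o(1)$ and an additive $o(T^\gamma)$
(Theorem \ref{thm:transfer}). For costs in $[0,1/2]$, the ratio of the
distributed and centralized minimax regrets therefore tends to one. In a
symmetric system both have order $(K/M)^{1-\gamma}T^\gamma$, which does
not grow with $M$ (Theorem \ref{thm:minimax}).
\end{enumerate}

Section \ref{sec:related} discusses earlier work, and Section
\ref{sec:form} states the model. Section \ref{sec:steer} treats
arbitrary arrivals and Section \ref{sec:sim} treats i.i.d.\ arrivals.
Section \ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}

Two lines of work are relevant: contextual bandits with a single
learner, and bandits with several learners.

For a single learner, the exponent $\gamma$ is known from
\cite{RZ10,Sli14,PR13}. Slivkins \cite{Sli14} adapts a partition to
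arbitrary arrivals, with bounds that are optimal up to logarithmic
factors. Perchet and Rigollet \cite{PR13} obtain bounds without a
$\log T$ factor for i.i.d.\ contexts. Splitting a cell once it has
received enough arrivals is an idea from this literature, and is also
used in \cite{TS15}. Jiang and Ma \cite{JM24} show that a few batches
suffice for the optimal rate up to logarithmic factors. Without
contexts, the rate $\sqrt{KT}$ is due to Audibert and Bubeck
\cite{AB09}. Our rule inside a cell uses a bonus inversely proportional
to the number of selections, as in \cite{SZZ22}. Our lower bounds
combine the change of measure of \cite{ACFS02} with bump functions as in
\cite{RZ10}. The added step is to fit the bumps to an arbitrary context
sequence.

With several learners, the closest work after \cite{TS13,TS15} is that
of Kao, Wei and Subramanian \cite{KWS22}. For a leader with $A$ actions
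and a follower with $B$ actions, \emph{both of whom observe the reward},
they prove regret $O(\sqrt{ABT\log T})$. Related methods for combining
bandit algorithms appear in \cite{CDP20,AMM21}. Running such a method in
each hypercube is a natural route to the exponent $\gamma$, with a
logarithmic factor, when rewards are shared. We therefore regard that
rate, and not only the rate of \cite{TS13}, as the one to improve on.
The argument in \cite{TS15} that training is necessary concerns learners
who must estimate the quality of each other's choices. In our algorithms
the called learner follows instructions, so the issue does not arise.

Encoding bits in actions is familiar from multiplayer bandits
\cite{BP19}. Running a bandit algorithm on queues of stored rewards was
used for delayed feedback in \cite{JGS13}, and for cooperative
finite-armed bandits in \cite{HFP24}. Those reductions use the fact that
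all samples of an arm are interchangeable. With a continuum of contexts
this fails, because no stored sample has the context that the algorithm
asks about. Section \ref{sec:sim} overcomes this by constructing an
exactly H\"older virtual problem that can be sampled from queues. We are
not aware of earlier results of the form of items 2 and 3 above. Table
\ref{tab:comp} summarizes the comparison.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & CoS \cite{TS13} & \cite{KWS22} & This work\\ \hline
Contexts & yes & no & yes\\ \hline
Called learner learns from rewards & yes & yes & not needed\\ \hline
Centralized time order & no & up to a logarithm & yes\\ \hline
Tight on every context sequence & no & N/A & yes\\ \hline
Centralized leading constant & no & no & yes (i.i.d.\ arrivals)\\ \hline
\end{tabular}
\caption{Guarantees for learners that delegate to other learners}
\label{tab:comp}
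\end{table}

\section{Problem Formulation}\label{sec:form}

The learners $1,\dots,M$ own disjoint nonempty sets $\cF_1,\dots,\cF_M$
of binary classification functions, with $|\cF_j|\le F_{\max}$. Let
$\cF=\bigcup_j\cF_j$ and $K=|\cF|\ge2$. The learners share a clock. Slot
$t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item Each learner $i$ receives an instance with context
$x_i(t)\in\cX=[0,1]^d$.
\item It applies one function in $\cF_i$, or it \emph{calls} one learner
$j\ne i$ by forwarding the instance and context. In that case $j$, who
knows the caller, applies one function in $\cF_j$ and returns its output
unaltered.
\item The true label is revealed to $i$ alone.
\end{enumerate}
A \emph{distributed algorithm} uses no other communication. As in
\cite{TS13}, instances and functions are black boxes. Decisions depend
only on observed contexts, calls, predictions and labels, and on private
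randomness.

Learner $i$ pays a known cost $c^i_f\in[0,1]$ when $f$ is applied to its
instance. For $f\in\cF_j$ with $j\neq i$, this is the cost of calling
$j$. Given the contexts, the labeled instances are independent, and $f$
is correct on an instance with context $x$ with unknown probability
$\pi_f(x)$.

\begin{assumption}\label{as:holder}
For some $L>0$ and $0<\alpha\le1$, we have
$|\pi_f(x)-\pi_f(y)|\le\rho(x,y):=L\|x-y\|^\alpha$ for all $f\in\cF$ and
$x,y\in\cX$.
\end{assumption}

The norm is Euclidean, and $\rho$ is a metric. The case $\alpha>1$ is
covered in Remark \ref{rem:L}. Let $\cE(L)$ be the set of environments
that satisfy Assumption \ref{as:holder}. Any $[0,1]$-valued accuracies
are realized by a \emph{canonical environment}, in which the label is a
fair coin and is independent of which functions are correct.

\subsection{The Complete Information Benchmark}

The net reward of $f$ for learner $i$ is $\mu^i_f(x)=\pi_f(x)-c^i_f$. If
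all accuracies were known, learner $i$ would earn
$\max_{f\in\cF}\mu^i_f(x)$ in context $x$. The \emph{gap} of $f$ is
\[
\Delta^i_f(x)=\max_{f'\in\cF}\mu^i_{f'}(x)-\mu^i_f(x)\in[0,2].
\]

\subsection{The Regret of a Learner}

Let $f_i(t)$ be the function applied to the instance of learner $i$ in
slot $t$. Its regret is
\[
R_i(T)=E\Big[\sum_{t=1}^T\Delta^i_{f_i(t)}(x_i(t))\Big].
\]
Every slot counts, including those in which a call is made only to
convey information.

\section{A Distributed Steering Algorithm for Arbitrary Arrivals}
\label{sec:steer}

We describe the algorithm \emph{Classify or Steer} (CoSteer) for one
learner $i$. All learners run separate copies, which do not interact.
The sequence $\mathbf x=(x_i(1),\dots,x_i(T))$ is fixed but arbitrary.

\emph{Arms.} Learner $i$ has
\[
Z=|\cF_i|+(M-1)F_{\max}
\]
arms. These are its own functions and the pairs $(j,p)$ with $j\ne i$
and $1\le p\le F_{\max}$. The pair $(j,p)$ stands for function number
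$\min\{p,|\cF_j|\}$ of learner $j$, so $i$ need not know $|\cF_j|$.
Number the arms $1,\dots,Z$ so that the pairs of each $j$ appear in
increasing order of $p$.

\emph{Nodes.} For $s\ge0$, let $\cP_s$ be the coarsest partition of
$\cX$ into equal dyadic cubes of $\rho$-diameter at most $2^{-s}$.
Unless $\cP_s=\{\cX\}$, these cubes have side greater than
$(2^{-s}/L)^{1/\alpha}/(2\sqrt d)$. Hence
\begin{equation}\label{eq:size}
(L2^s)^{d/\alpha}\le|\cP_s|\le
\max\{1,(2\sqrt d)^d(L2^s)^{d/\alpha}\},
\end{equation}
and a $\rho$-ball of radius $6\cdot2^{-s}$ meets at most
\[
\kappa:=(4\sqrt d\,6^{1/\alpha}+2)^d
\]
cubes of $\cP_s$. A \emph{node of stage $s$} is a pair $(s,C)$ with
$C\in\cP_s$. Its children are the nodes $(s+1,C')$ with $C'\subseteq C$.
There are at most $\kappa$ of them.

Learner $i$ keeps a set of \emph{active} nodes that partition $\cX$,
initially those of stage $0$. Each slot is either a \emph{signaling}
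slot, as specified below, or a \emph{working} slot of the active node
containing its context. After $Z4^s$ working slots, a node of stage $s$
is replaced by its children. Nodes of stage $0$ always use a fixed
function of $\cF_i$.

\emph{Selecting arms.} Consider an active node of stage $s\ge1$, and put
$b=2^s$. Its working slots form $Zb$ \emph{blocks} of $b$ slots, with
one arm per block. The slots of a block need not be consecutive in time.
For each arm $k$, the node stores the number $N_k$ of its working slots
that used $k$, and the sum $S_k$ of their net rewards (correctness
indicator minus cost). It also stores a current arm $k$ and a threshold
$\tau$, initially $k=1$ and $\tau=1$. When a context arrives in the node
while it has no open block and no signal is in progress, it opens a
block by the rule in Figure \ref{fig:sweep}. Since $S_k\ge-N_k$, the
threshold never falls below $-1$.

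\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.8\columnwidth}
\textbf{while} $S_k+b<\tau N_k$:\\
\hspace*{1.5em}\textbf{if} $k<Z$ \textbf{then} $k\leftarrow k+1$
\textbf{else} $k\leftarrow1$ and $\tau\leftarrow\tau-1/b$\\
Open a block with arm $k$.
\end{minipage}}
\caption{The sweep rule of CoSteer}\label{fig:sweep}
\end{figure}

\emph{Steering.} Each $j\ne i$ keeps a \emph{ledger} for $i$. This is a
set of nodes that partition $\cX$, initially those of stage $0$. Every
ledger node has a pointer, initially $1$, and a credit, initially $0$.
Suppose that $j$ is not reading a signal from $i$, and is called by $i$
with context $x$. It looks up the ledger node containing $x$.
\begin{itemize}
\item If the credit is positive, $j$ applies the function indicated by
the pointer and decreases the credit by one.
\item If the credit is zero, the call is a \emph{trigger}. In the
following slots $j$ reads a word $1^g01^e0$, where $1$ means that $i$
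calls $j$ and $0$ that it does not. Then, $g$ times in succession, it
replaces the ledger node containing $x$ by its children. In the
resulting node $(s,C)$ containing $x$, it advances the pointer by $e$
modulo $F_{\max}$ and sets the credit to $2^s$. It answers the trigger
and the calls in the word with its first function.
\end{itemize}
The ledger is determined by the calls of $i$, so $i$ can keep a copy.
When $i$ opens a block with arm $(j,p)$ at node $v$, it uses the current
slot as a trigger. It then sends the word whose $g$ refines the ledger
down to $v$ and whose $e\in\{0,\dots,F_{\max}-1\}$ moves the pointer to
$p$. To send a $0$, it applies one of its own functions. These $g+e+3$
slots are the signaling slots. They are charged to $v$, and their
outcomes are discarded.

\subsection{Analysis of the regret of CoSteer}

We bound the regret of a node separately for signaling slots and working
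slots.

\begin{lemma}\label{lem:signal}
In every working slot, the function applied is that of the intended arm.
At most $7Z2^s$ signaling slots are charged to a node of stage $s\ge1$.
\end{lemma}
\begin{IEEEproof}
For each $j$, the following hold whenever no signal is in progress.
\begin{itemize}
\item[(a)] Every active node is a ledger node or a descendant of one.
\item[(b)] A ledger node has positive credit exactly when it is active
and has an open block with an arm $(j,p)$. Its pointer is then $p$, and
its credit is the number of slots left in the block.
\end{itemize}
They hold initially, and working slots preserve them. So does the
replacement of an active node, which happens only at the end of a block.
Suppose $i$ opens a block with arm $(j,p)$ at $v$. By (a), the ledger
node containing the context is $v$ or an ancestor of $v$. By (b), its
credit is zero, so $j$ recognizes the trigger. The word splits only
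strict ancestors of $v$. These have zero credit and have already been
split by $i$. Thus (a) and (b) hold after the word, which proves the
first claim.

Let $b=2^s$. The triggers and zeros of $v$ take at most $3Zb$ slots. For
each $j$, only the first word of $v$ can have $g>0$, so the values of
$g$ sum to at most $(M-1)s\le Zb$. The sweep makes at most $2b+1$ passes
through the arms, and the pointer follows it in the same cyclic order.
So the values of $e$ sum to at most $(M-1)(2b+1)F_{\max}\le3Zb$.
\end{IEEEproof}

\begin{lemma}\label{lem:work}
The expected regret in the working slots of a node $(s,C)$ with $s\ge1$
is at most $6Z2^s$.
\end{lemma}
\begin{IEEEproof}
Let $b=2^s$, and let $\tau$ be the threshold at time $T$ (with $\tau=1$
if the node is never used). When the last block of arm $k$ was opened,
the threshold was at least $\tau$, so $S_k-\tau N_k\ge-b$ at that
moment. Each of the at most $b$ later uses of $k$ lowers this quantity
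by at most $2$. With $N=\sum_kN_k\le Zb^2$, at time $T$ we therefore
have
\begin{equation}\label{eq:account}
\sum_kS_k\ge\tau N-3Zb .
\end{equation}

Let $\underline\mu=\max_k\inf_{x\in C}\mu^i_k(x)$, attained by arm
$k^*$. Every function is represented by an arm, so
$\max_f\mu^i_f\le\underline\mu+1/b$ on $C$. Fix $y>0$. The net rewards
of $k^*$ lie in an interval of length one and have conditional mean at
least $\underline\mu$. By Hoeffding's lemma,
\[
\exp\big(8y[(\underline\mu-y)N_{k^*}-S_{k^*}]\big)
\]
is a supermartingale starting at $1$. If $\tau+1/b\le\underline\mu-y$,
then the sweep rejected $k^*$ at threshold $\tau+1/b$, and at that time
the supermartingale exceeded $e^{8yb}$. By the maximal inequality, this
has probability at most $e^{-8yb}$. Integrating over $y$ gives
$E(\underline\mu-\tau)^+\le9/(8b)$.

Whether a slot is a working slot of the node, and which arm it uses, are
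decided before its label is seen. By \eqref{eq:account}, the expected
regret is thus at most
\[
E\Big[N\big(\underline\mu+\tfrac1b\big)-\sum_kS_k\Big]
\le Zb^2\Big(\frac9{8b}+\frac1b\Big)+3Zb\le6Zb .
\]
\end{IEEEproof}

The two lemmas show that steering costs no more than learning, up to a
constant. The reason is that the sweep visits the arms in a fixed order,
so a block needs only a constant number of signaling slots on average.

Let $N(U)$ be the number of terms of $\mathbf x$ in a set $U$. Call
$(s,C)$ \emph{heavy} if $s=0$ or $N(C)\ge Z4^s$, and define
\begin{equation}\label{eq:psi}
\Psi_Z(\mathbf x)=\sum_{(s,C)\text{ heavy}}w(s,C),\qquad
w(s,C)=2^{-s}\min\{N(C),Z4^s\}.
\end{equation}
A heavy node of stage $s\geq1$ has weight $w(s,C)=Z2^s$.

\begin{theorem}\label{thm:upper}
For every $T$, every $\mathbf x$ and every environment in $\cE(L)$,
CoSteer satisfies $R_i(T)\le41\kappa\,\Psi_Z(\mathbf x)$.
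\end{theorem}
\begin{IEEEproof}
A node $(0,C)$ contributes at most $2w(0,C)$. A node of stage $s+1$
becomes active only if its parent $(s,C)$ has $N(C)\ge Z4^s$. The parent
is then heavy with weight $Z2^s$. By Lemmas \ref{lem:signal} and
\ref{lem:work}, its children together contribute at most
$\kappa(14+6)Z2^{s+1}=40\kappa\,w(s,C)$. Sum over the heavy nodes and
use $\kappa\ge2$.
\end{IEEEproof}

\begin{corollary}\label{cor:worst}
Up to factors depending only on $\alpha$ and $d$, the maximum of
$\Psi_Z(\mathbf x)$ over sequences of length $T$ equals
\begin{equation}\label{eq:worst}
\min\big\{T,\ \sqrt{ZT}+L^{2\gamma-1}Z^{1-\gamma}T^\gamma\big\}.
\end{equation}
In particular, $R_i(T)$ is at most such a factor times \eqref{eq:worst}.
\end{corollary}
\begin{IEEEproof}
Stage $s$ contributes at most $\min\{T2^{-s},Z2^s|\cP_s|\}$ to
\eqref{eq:psi}. Hence $\Psi_Z\le2T$. By \eqref{eq:size}, the
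contribution is also at most
\[
\min\{T2^{-s},Z2^s\}
+(2\sqrt d)^d\min\{T2^{-s},Z2^s(L2^s)^{d/\alpha}\}.
\]
Each minimum is that of a decreasing and an increasing geometric
sequence, and its sum over $s$ is at most four times the value at which
they cross. These values are $\sqrt{ZT}$ and
$L^{2\gamma-1}Z^{1-\gamma}T^\gamma$.

Conversely, if $T<Z|\cP_0|$, spreading the contexts evenly over $\cP_0$
gives $\Psi_Z=T$. Otherwise, spread them evenly over $\cP_s$ for the
largest $s$ with $Z4^s|\cP_s|\le T$. Then
$\Psi_Z\ge Z2^s|\cP_s|\ge T2^{-s}/(4\kappa)$. Since
$|\cP_s|\ge\max\{1,(L2^s)^{d/\alpha}\}$, the number $T2^{-s}$ is at
least each of the two crossing values.
\end{IEEEproof}

\begin{remark}\label{rem:L}
CoS does not use $L$, and CoSteer need not either. If the partitions are
built with $1$ in place of $L$, the only change is that
$\underline\mu+1/b$ becomes $\underline\mu+L/b$ in Lemma \ref{lem:work}.
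The regret is then $O(\max\{1,L\}Z^{1-\gamma}T^\gamma)$. If $\alpha>1$,
the accuracies are constant, and taking $\cP_s=\{\cX\}$ for all $s$
gives $O(\sqrt{ZT})$. If the sizes $|\cF_j|$ are known, they can replace
$F_{\max}$ throughout, and then $Z=K$.
\end{remark}

\subsection{Optimality of CoSteer on every context sequence}

The next lemma applies to any algorithm that knows all contexts in
advance, applies one function of its choice from $\cF$ to each instance
it sees, and observes the prediction and the label. The instances may
belong to several learners.

\begin{lemma}\label{lem:bump}
Suppose $c^i_f\le1/2$ for all $f$. Let $B\ge1$. Let $C_l\subseteq\cX$
and $\delta_l\in(0,1]$ be finitely many cubes and numbers such that the
sets $U_l=\{x:\rho(x,C_l)<\delta_l\}$ are disjoint. There is a prior on
$\cE(L)$, not depending on the contexts, with the following property. If
at most $BK/\delta_l^2$ of the instances seen by the algorithm have
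context in $U_l$, then each instance of learner $i$ with context in
$C_l$ incurs expected regret at least $\delta_l/(36\sqrt B)$.
\end{lemma}
\begin{IEEEproof}
Let $a=1/(9\sqrt B)$. Draw $f_l$ independently and uniformly from $\cF$,
and use the canonical environment with
\[
\pi_f(x)=\tfrac14+c^i_f
+a\sum_{l:f_l=f}\big(\delta_l-\rho(x,C_l)\big)^+ .
\]
The supports are disjoint, so the sum is a maximum of functions that are
$1$-Lipschitz for $\rho$. Thus Assumption \ref{as:holder} holds. All
accuracies lie in $[1/4,31/36]$. On $C_l$, every $f\ne f_l$ has gap
$a\delta_l$ for learner $i$.

Fix $l$ and condition on $(f_{l'})_{l'\ne l}$. Let $P_f$ be the law of
the history when $f_l=f$, and $P_0$ its law when bump $l$ is removed.
Let $T_f$ count the uses of $f$ in $U_l$. For Bernoulli parameters $u,v$
in the above range,
$\mathrm{KL}(u,v)\le(u-v)^2/(v(1-v))\le10(u-v)^2$. The chain rule gives
$\mathrm{KL}(P_0,P_f)\le10a^2\delta_l^2E_0T_f$. By the inequalities of
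Pinsker and Jensen,
\[
\frac1K\sum_f\mathrm{TV}(P_0,P_f)
\le\Big(\frac{5a^2\delta_l^2}K\sum_fE_0T_f\Big)^{1/2}
\le a\sqrt{5B}<\frac14 .
\]
So $f_l$ is applied to a given instance with probability at most
$1/K+1/4\le3/4$. The expected gap on $C_l$ is at least $a\delta_l/4$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Suppose $c^i_f\le1/2$ for all $f$, and fix any $\mathbf x$. Consider any
algorithm that learns from the stream of learner $i$, knows $\mathbf x$
in advance, and selects directly from $\cF$. In some environment in
$\cE(L)$,
\[
R_i(T)\ge\Psi_K(\mathbf x)/(144\,\kappa^{5/2}).
\]
\end{theorem}
\begin{IEEEproof}
Take $Z=K$ in \eqref{eq:psi}. Call a heavy node $(s,C)$ \emph{terminal}
if no heavy node $(s+1,C')$ has $\rho(C,C')\le2^{1-s}$.

\emph{Terminal nodes carry a fixed share of the weight.} From each heavy
node, move repeatedly to such a heavy neighbor of the next stage. There
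are finitely many heavy nodes, so the path ends at a terminal node
$(s^*,C^*)$. Assign the starting node to it. If the path starts at stage
$s$, the starting cube lies within distance
$\sum_{u\ge s}(2^{-u}+2^{1-u})=6\cdot2^{-s}$ of any point of $C^*$. So
at most $\kappa$ nodes of each stage $s\le s^*$ are assigned to
$(s^*,C^*)$, each of weight at most $K2^s$. If $s^*\ge1$, their total
weight is at most $2\kappa K2^{s^*}=2\kappa\,w(s^*,C^*)$. If $s^*=0$,
only the node itself is assigned. The terminal nodes therefore have
total weight at least $\Psi_K/(2\kappa)$.

\emph{Their neighborhoods contain few contexts.} For a terminal $(s,C)$,
let $U=\{x:\rho(x,C)<2^{-s}\}$. This set lies in a ball of radius
$2^{1-s}$. It meets at most $\kappa$ cubes of $\cP_{s+1}$, and none of
them is heavy. Hence $N(U)\le4\kappa K4^s$.

\emph{Many of the neighborhoods are disjoint.} Suppose the neighborhoods
of terminal nodes $(s,C)$ and $(s',C')$ meet, with $s<s'$. The node of
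stage $s+1$ containing $C'$ is then heavy and within distance $2^{1-s}$
of $C$, a contradiction. Within one stage, a neighborhood meets at most
$\kappa$ neighborhoods, counting itself. Choosing greedily in order of
decreasing weight, we obtain terminal nodes with disjoint neighborhoods
and total weight at least $\Psi_K/(2\kappa^2)$.

Apply Lemma \ref{lem:bump} to these nodes, with $\delta_l=2^{-s}$ and
$B=4\kappa$. Each contributes at least
$2^{-s}N(C)/(72\sqrt\kappa)\ge w(s,C)/(72\sqrt\kappa)$ to the regret
averaged over the prior.
\end{IEEEproof}

When $Z=K$, Theorems \ref{thm:upper} and \ref{thm:lower} match on every
sequence. This is the case if the sizes $|\cF_j|$ are known, or if they
equal $F_{\max}$. Theorem \ref{thm:lower} concerns a learner that cannot
rely on the other streams, for instance because they are empty. Section
\ref{sec:sim} accounts for the other streams.

\subsection{Regret of CoSteer for time-varying classification functions}

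Suppose the accuracies change with time, and $\pi_f(x,t/T)$ satisfies
Assumption \ref{as:holder} on $[0,1]^{d+1}$. Following \cite{TS13},
append $t/T$ to the context. Corollary \ref{cor:worst} holds for
arbitrary sequences, so the regret is
$O(T^{(\alpha+d+1)/(2\alpha+d+1)})$. The corresponding bound in
\cite[Theorem 2]{TS13} is $O(T^{(2\alpha+d+1)/(3\alpha+d+1)}\log T)$.

\section{A Distributed Simulation Algorithm for I.I.D.\ Arrivals}
\label{sec:sim}

\begin{assumption}\label{as:iid}
The contexts are independent across learners and slots, and $x_i(t)$ has
a continuous density $q_i$ on $\cX$ with
$0<\underline q\le q_i\le\overline q$.
\end{assumption}

In this section, $T$ and the system parameters $M$, $|\cF_j|$, $c^i_f$,
$L$, $\alpha$, $d$, $q_i$ are known. The system parameters are fixed as
$T\to\infty$, and the $O(\cdot)$ and $o(\cdot)$ terms depend only on
them.

A \emph{controller} is a centralized algorithm for the whole system. In
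each slot it sees all $M$ contexts and serves the instances in any
order. It applies one function from $\cF$ to each, and sees the
prediction and label at once. Learner $i$ still pays $c^i_f$. Every
distributed algorithm is a special case of a controller. For a
controller $A$, let $\overline R_i(A,L)$ be the supremum of $R_i(T)$
over $\cE(L)$.

The algorithm \emph{Simulate and Replay} (SaR) converts any controller
$A$ into a distributed algorithm. Learner 1, the \emph{leader}, runs a
controller on artificial contexts and answers its requests from stored
outcomes. The learners then repeat the controller's choices on real
data, which replenishes the store. The artificial accuracies will have a
H\"older constant slightly larger than $L$, so we first make $A$
tolerant of this.

\begin{lemma}\label{lem:enlarge}
Let $\zeta=\zeta_T\in(0,1)$ tend to zero, and let
$L'=L(1-\zeta)^{-\alpha}$. For every controller $A$ there is a
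controller $A'$ with
$\overline R_i(A',L')\le\overline R_i(A,L)+o(T^\gamma)$ for all $i$,
uniformly in $A$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf q$ be the joint density of the $M$ contexts of a slot, and
$\mathbf q_\zeta$ the density of that vector multiplied by $1-\zeta$. By
uniform continuity and positivity,
$(1-\beta)\mathbf q_\zeta\le\mathbf q$ for some $\beta=\beta_T\to0$. The
controller $A'$ accepts a slot with probability
$(1-\beta)\mathbf q_\zeta/\mathbf q$, evaluated at its contexts.

In accepted slots, $A'$ divides the contexts by $1-\zeta$ and follows
$A$. Given which slots are accepted, the rescaled vectors are i.i.d.\
with density $\mathbf q$. The accuracies that $A$ faces are
$x\mapsto\pi_f((1-\zeta)x)$, which have H\"older constant at most $L$.
There are at most $T$ accepted slots and gaps are nonnegative, so they
contribute at most $\overline R_i(A,L)$.

On the subsequence of rejected slots, $A'$ runs CoSteer with constant
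$L'$. Condition on the contexts and the acceptance decisions. If $N$
slots are rejected, Corollary \ref{cor:worst} bounds their regret by
$O(N^\gamma)$. Since $EN=\beta T$, Jensen's inequality gives
$O((\beta T)^\gamma)=o(T^\gamma)$.
\end{IEEEproof}

\emph{Parameters.} From now on $T$ is large. Put $\sigma=d/\alpha$ and
\[
\epsilon=T^{\gamma-1},\quad \lambda=\epsilon^{-1/(14+6\sigma)},\quad
\theta=\lambda^{-5-2\sigma},\quad r=(\epsilon/\lambda)^{1/\alpha},\quad
h=\big\lceil(\lambda^2/\epsilon)^{1/\alpha}\big\rceil^{-1}.
\]
Note that $\lambda$ is a positive power of $T$. Take $A'$ and $L'$ from
Lemma \ref{lem:enlarge} with $\zeta=\lambda^{-1/2}$. Partition $\cX$
into $J=h^{-d}$ \emph{cells} of side $h$, and let $z_C$ be the center of
cell $C$. Put $n_0=\lceil J\lambda^3/\theta^2\rceil$ and
$n=\lceil J\lambda^4/\epsilon\rceil$. Since
$\epsilon^{-\sigma}=T\epsilon^2$, we have
$J=\Theta(T\epsilon^2\lambda^{2\sigma})$. It follows that $n=o(T)$ and
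\begin{equation}\label{eq:par}
n_0+n\theta+J\lambda^3\,\frac Tn=O(T^\gamma/\lambda),\qquad
h^\alpha\le\frac{\min\{r^\alpha,\theta\}}\lambda .
\end{equation}
Let $\eta$ be the least number with $\eta\ge1/\lambda$ and
$|q_i(y)/q_i(x)-1|\le\eta$ for all $i$ and all $\|x-y\|_\infty\le r$.
Then $\eta\to0$.

\emph{Smoothing.} For $x\in\cX$, let $Y(x)$ be the random point obtained
by adding a uniform vector from $[-r,r]^d$ to $x$, and reflecting each
coordinate at $0$ and $1$ back into $[0,1]$. Define $Wu(x)=E\,u(Y(x))$.
In one coordinate, the transition density is
\[
\frac{\mathbf 1\{|x-y|\le r\}+\mathbf 1\{x+y\le r\}
+\mathbf 1\{2-x-y\le r\}}{2r},
\]
which is symmetric. So if $x$ has density $q_i$, then $Y(x)$ has density
$Wq_i$, which is within a factor $1\pm\eta$ of $q_i$.

\emph{Rounds.} SaR is a sequence of rounds of predetermined lengths.
Each round has three parts.
\begin{enumerate}
\item \emph{Announcement.} The leader tells all learners integer weights
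$m_{i,C,f}\in[0,T]$, with $m_{i,C}:=\sum_fm_{i,C,f}>0$.
\item \emph{Work.} For a prescribed number of slots, an instance of
learner $i$ in cell $C$ is given to the function of positive weight that
minimizes $u_{i,C,f}/m_{i,C,f}$. Here $u_{i,C,f}$ counts the uses so far
in this round, and ties are broken in a fixed order. A called learner
identifies the right function by applying the same rule to its own
functions, whose counts it knows. Learner $i$ privately \emph{marks} an
instance with context $x\in C$ with probability
$\inf_Cq_i/q_i(x)\ge1-\eta$.
\item \emph{Report.} For each $(C,f)$, each learner tells the leader how
many of its marked instances in $C$ were given to $f$, and how many of
these were classified correctly.
\end{enumerate}
Announcements and reports are sent in binary on a fixed schedule, one
bit per slot. The sender calls the receiver for a $1$ and does not for a
$0$, while the others use their own functions. This takes $O(J\log T)$
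slots per round.

We record two properties of a round. First, if learner $i$ has
$\nu_{i,C}$ arrivals in $C$ during the work, then at its end
\begin{equation}\label{eq:prop}
\Big\lfloor\frac{\nu_{i,C}}{m_{i,C}}\Big\rfloor m_{i,C,f}
\le u_{i,C,f}\le\frac{\nu_{i,C}}{m_{i,C}}\,m_{i,C,f}+1 .
\end{equation}
Indeed, the function chosen after $a$ arrivals has
$u_{i,C,f}/m_{i,C,f}\le a/m_{i,C}$, which gives the upper bound. It also
shows that after $km_{i,C}$ arrivals, with $k$ an integer, no count
exceeds $km_{i,C,f}$. All counts then equal these values, which gives
the lower bound.

Second, a marked context is uniform in its cell, whichever learner
received it, and the choice of function depends only on the sequence of
cells. Condition on the past and on all cells and marks of the round.
The correctness indicators of the marked instances are then independent,
and those of $(C,f)$ have mean $\bar\pi_f(C):=J\int_C\pi_f$. From the
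reported totals, the leader forms the \emph{string} of $(C,f)$ by
writing these indicators in uniformly random order. This string is again
i.i.d.\ Bernoulli$(\bar\pi_f(C))$.

The complete algorithm is given in Figure \ref{fig:sar}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.94\columnwidth}
\textbf{1. Pilot.} Run a round with $n_0$ work slots and all weights
$1$. Let $\hat p_f(C)$ be the average of the string of $(C,f)$, or $0$
if it is empty. Define
\[
\hat\pi_f(x)=\min\Big\{1,\ \min_C\big(\hat p_f(C)+\rho(x,z_C)\big)\Big\},
\qquad
\chi_f(x)=\min\Big\{1,\ \big(2-\min_i\hat\Delta^i_f(x)/\theta\big)^+\Big\},
\]
where $\hat\Delta^i_f$ is the gap computed from $\hat\pi$.

\medskip
\textbf{2. Stock.} Run a round with
$\lceil8KMn\overline q/\underline q\rceil$ work slots and weights
$\mathbf 1\{\hat\Delta^i_f(z_C)<2\theta\}$. The leader places the string
of each $(C,f)$ in a first-in first-out queue.

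\medskip
\textbf{3. Repeat until time $T$:}

\emph{Simulate.} The leader internally advances $A'$ by $n$ slots,
drawing contexts from $q_1,\dots,q_M$. When $A'$ requests $f$ for a
context $x$ of learner $i$, the leader draws a fresh $Y(x)$ and assigns
the request to the cell $C$ containing it. With probability
$\chi_f(z_C)$ it removes a bit from queue $(C,f)$, using $0$ if the
queue is empty. Otherwise it draws a Bernoulli$(\hat\pi_f(z_C))$ bit. It
shows $A'$ only a fair random label and a prediction that is correct
exactly when the bit is $1$. Let $n_{i,C,f}$ count the requests of each
type in these $n$ slots.

\emph{Replay.} Run a round with $\lceil(1+10\eta)n\rceil$ work slots and
weights
\[
m_{i,C,f}=\lceil(1+3\eta)n_{i,C,f}+\lambda^3\rceil .
\]
Append its strings to the queues.
\end{minipage}}
\caption{The SaR algorithm}\label{fig:sar}
\end{figure}

The cutoff $\chi_f$ avoids stocking functions that are poor for every
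learner, which would cost too much regret. The displacement $Y(x)$
removes the discontinuities at the boundaries of the cells.

\subsection{Analysis of the regret of SaR}

For the analysis, let the last round run to completion. This can only
increase the regret. Call the pilot \emph{accurate} if
$|\hat p_f(C)-\bar\pi_f(C)|\le\theta/\lambda$ for all $(C,f)$. Define
the step functions $v_f$ and the \emph{virtual accuracies} $\tilde\pi_f$
by
\[
v_f(y)=\chi_f(z_C)\bar\pi_f(C)+(1-\chi_f(z_C))\hat\pi_f(z_C)
\quad(y\in C),\qquad \tilde\pi_f=Wv_f .
\]
They take values in $[0,1]$. Let $\tilde\Delta^i_f$ be the gap computed
from $\tilde\pi$. The next lemma shows that the virtual problem is one
on which $A'$ has a guarantee, and that its gaps control the real ones.

\begin{lemma}\label{lem:virtual}
If the pilot is accurate, every $\tilde\pi_f$ has H\"older constant at
most $L'$, and
\[
\Delta^i_f(y)\le(1+O(1/\lambda))\,\tilde\Delta^i_f(x)+O(\epsilon/\lambda)
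\qquad\text{whenever }\|x-y\|_\infty\le2r .
\]
\end{lemma}
\begin{IEEEproof}
Write $[u]=\sup_{x\ne y}|u(x)-u(y)|/\|x-y\|^\alpha$. For bounded
measurable $u$,
\begin{equation}\label{eq:W}
[Wu]\le[u],\qquad \|Wu-u\|_\infty\le[u](\sqrt d\,r)^\alpha,\qquad
[Wu]\le2\|u\|_\infty(\sqrt d/r)^\alpha .
\end{equation}
The first two hold because reflection does not increase distances. For
the third, the total variation distance between $Y(x)$ and $Y(y)$ is at
most $\min\{1,\sqrt d\|x-y\|/r\}\le(\sqrt d\|x-y\|/r)^\alpha$.

By construction, $[\hat\pi_f]\le L$, $[\hat\Delta^i_f]\le2L$ and
$[\chi_f]\le2L/\theta$. Accuracy and \eqref{eq:par} give
$|\hat p_f(C)-\pi_f(z_C)|=O(\theta/\lambda)$. Hence every term in the
minimum defining $\hat\pi_f(x)$ is at least
$\pi_f(x)-O(\theta/\lambda)$, and the term of the cell containing $x$ is
at most $\pi_f(x)+O(\theta/\lambda)$. Therefore
\begin{equation}\label{eq:pilot}
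\|\hat\pi_f-\pi_f\|_\infty=O(\theta/\lambda),\qquad
\|\hat\Delta^i_f-\Delta^i_f\|_\infty=O(\theta/\lambda).
\end{equation}

Let $\phi_f=\chi_f\pi_f+(1-\chi_f)\hat\pi_f$. Omitting the subscript,
\begin{align*}
\phi(x)-\phi(y)={}&\chi(x)(\pi(x)-\pi(y))
+(1-\chi(x))(\hat\pi(x)-\hat\pi(y))\\
&+(\chi(x)-\chi(y))(\pi(y)-\hat\pi(y)).
\end{align*}
So $[\phi_f]\le L+O(1/\lambda)$. For $y\in C$, we have
$|v_f(y)-\phi_f(z_C)|\le|\bar\pi_f(C)-\pi_f(z_C)|$, and thus
$\|v_f-\phi_f\|_\infty=O(h^\alpha)$. Write
$\tilde\pi_f=W\phi_f+W(v_f-\phi_f)$. By \eqref{eq:W} and \eqref{eq:par},
\begin{equation}\label{eq:tilde}
[\tilde\pi_f]\le L+O(1/\lambda),\qquad
\|\tilde\pi_f-\phi_f\|_\infty=O(\epsilon/\lambda).
\end{equation}
Since $L'\ge L(1+\alpha\lambda^{-1/2})$, the first claim follows for
large $T$.

Fix $i$ and $x$, and let $f^*$ have $\Delta^i_{f^*}(x)=0$. By
\eqref{eq:pilot}, $\hat\Delta^i_{f^*}(x)\le\theta$, so
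$\phi_{f^*}(x)=\pi_{f^*}(x)$. The gap of $f$ computed from $\phi$ is
therefore at least $\Delta^i_f(x)-|\phi_f(x)-\pi_f(x)|$. If
$\chi_f(x)=1$, the subtracted term is zero. Otherwise
$\hat\Delta^i_f(x)>\theta$, so $\Delta^i_f(x)\ge\theta/2$, and by
\eqref{eq:pilot} that term is $O(\Delta^i_f(x)/\lambda)$. With
\eqref{eq:tilde}, this gives
\[
\tilde\Delta^i_f(x)\ge(1-O(1/\lambda))\Delta^i_f(x)-O(\epsilon/\lambda).
\]
Finally,
$|\Delta^i_f(y)-\Delta^i_f(x)|=O(r^\alpha)=O(\epsilon/\lambda)$.
\end{IEEEproof}

Next we show that the real system keeps pace with the simulation. Let
$n_{i,C}=\sum_fn_{i,C,f}$, and let $\cG$ be the event that the following
hold.
\begin{itemize}
\item[(a)] Every count $\nu_{i,C}$ of a round, and every count $n_{i,C}$
of a simulation step, is within a factor $1\pm\eta$ of its mean.
\item[(b)] Whenever a round ends with $u_{i,C,f}\ge\lambda^3$, at least
$(1-2\eta)u_{i,C,f}$ of these instances are marked.
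\item[(c)] The pilot is accurate.
\end{itemize}

\begin{lemma}\label{lem:queue}
We have $P(\cG^c)=o(1/T)$. On $\cG$, no queue is read while empty, and
every replay round satisfies
\begin{equation}\label{eq:replay}
u_{i,C,f}\le(1+O(\eta))\,n_{i,C,f}+O(\lambda^3).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The counts in (a) are binomial with means $\Omega(\lambda^3)$, and
$\eta\ge1/\lambda$. By the Chernoff bound, each condition in (a) fails
with probability $e^{-\Omega(\lambda)}$. Given the weights and cells of
a round, the marks are independent and each has probability at least
$1-\eta$. Hoeffding's inequality gives the same bound for (b). When (a)
and (b) hold for the pilot, \eqref{eq:prop} shows that each pilot string
has length $\Omega(\lambda^3/\theta^2)$, and Hoeffding's inequality
gives the same bound for (c). There are polynomially many conditions and
$\lambda$ is a power of $T$, so $P(\cG^c)=o(1/T)$.

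Assume $\cG$, and put $Q=\int_Cq_i\in[\underline q/J,\overline q/J]$.
The mean of $n_{i,C}$ is $n\int_CWq_i$, so $n_{i,C}$ is within a factor
$1\pm3\eta$ of $nQ$. Also $\lambda^3=o(\eta nQ)$. In a replay round, for
large $T$, we therefore have
\begin{align*}
(1-3\eta)nQ\le m_{i,C}&\le(1+3\eta)^2nQ+K(\lambda^3+1)\le(1+8\eta)nQ\\
&\le(1-\eta)(1+10\eta)nQ\le\nu_{i,C}\le(1+O(\eta))nQ .
\end{align*}
Thus $1\le\nu_{i,C}/m_{i,C}\le1+O(\eta)$. Now \eqref{eq:prop} gives
\eqref{eq:replay}, and also $u_{i,C,f}\ge m_{i,C,f}\ge\lambda^3$. By
(b), the number of marked instances of type $(i,C,f)$ is at least
$(1-2\eta)(1+3\eta)n_{i,C,f}\ge n_{i,C,f}$. So each replay returns to
every queue at least as many bits as the preceding simulation step
removed.

It remains to check that the initial stock covers one simulation step.
Such a step makes at most $\sum_in_{i,C}\le2M\overline qn/J$ requests in
$C$. Queue $(C,f)$ is read only if $\chi_f(z_C)>0$, and then some
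learner $i$ gave $f$ weight $1$ in $C$ in the stock round. In that round
$\nu_{i,C}\ge(1-\eta)8KM\overline qn/J$. By \eqref{eq:prop} and (b), the
queue starts with at least
$(1-2\eta)\lfloor\nu_{i,C}/K\rfloor\ge2M\overline qn/J$ bits.
\end{IEEEproof}

Combining the last three lemmas gives the main result of this section.

\begin{theorem}\label{thm:transfer}
Under Assumptions \ref{as:holder} and \ref{as:iid}, there is a sequence
$\omega_T\to0$, depending only on the system parameters, with the
following property. For every large $T$ and every controller $A$, the
distributed algorithm SaR built from $A$ satisfies
\[
\overline R_i(\mathrm{SaR},L)\le(1+\omega_T)\,\overline R_i(A,L)
+\omega_TT^\gamma\qquad\text{for all }i .
\]
\end{theorem}
\begin{IEEEproof}
Fix an environment in $\cE(L)$. Let $k$ be the number of replay rounds
begun by time $T$. The stock round and every replay round are longer
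than $n$, so $kn\le T$. In particular, the simulation never passes the
horizon of $A'$.

The event $\cG^c$ contributes $o(1)$ to the regret. The work of the
pilot contributes at most $2n_0$. All announcements and reports
contribute $O((T/n)J\log T)$. On $\cG$, every function used in the work
of the stock round has gap $O(\theta)$, by \eqref{eq:pilot} and
\eqref{eq:par}, so this work contributes $O(n\theta)$. By
\eqref{eq:par}, the sum of these terms is $O(T^\gamma/\lambda)$.

The regret of learner $i$ in the work of the replay rounds is at most
\[
D_i=\sum_{\text{replay rounds}}\ \sum_{C,f}u_{i,C,f}\,\sup_C\Delta^i_f .
\]
If a request with context $x$ is assigned to $C$, every point of $C$ is
within $r+h\le2r$ of $x$ in the maximum norm. By \eqref{eq:replay},
Lemma \ref{lem:virtual} and \eqref{eq:par}, on $\cG$ we have
\begin{equation}\label{eq:D}
D_i\le(1+O(\eta))\sum_{\text{requests }(x,f)\text{ of }i}
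\tilde\Delta^i_f(x)+O(T^\gamma/\lambda).
\end{equation}

To bound the sum, condition on an accurate pilot. This fixes
$\tilde\pi$. Given the past and the cells and marks of a later round,
its strings are independent, and each is i.i.d.\
Bernoulli$(\bar\pi_f(C))$. So the joint law of all queues, requests and
counts is unchanged if we draw in advance an independent infinite
i.i.d.\ tape for each $(C,f)$, and take each string to be the next
unused segment of its tape. Both $D_i$ and the rest of $\cG$ depend only
on the counts, so we may work with this construction.

Define the \emph{ideal run} of $A'$ over $T$ slots to use the same
simulated contexts and coins as the leader, but to read directly from
the tapes. Each tape bit that it reads is independent of its history. A
request for $f$ at $x$ is therefore answered correctly with conditional
probability exactly $E\,v_f(Y(x))=\tilde\pi_f(x)$. Thus the ideal run is
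a run of $A'$ in the canonical environment of $\tilde\pi$, with context
densities $q_i$. By Lemma \ref{lem:virtual}, this environment belongs to
$\cE(L')$.

On $\cG$, no queue is read while empty, so the leader's simulation is an
initial segment of the ideal run. Gaps are nonnegative. Hence the sum in
\eqref{eq:D}, multiplied by the indicator of $\cG$, has conditional
expectation at most $\overline R_i(A',L')$. We conclude that
\[
R_i(T)\le(1+O(\eta))\,\overline R_i(A',L')+O(T^\gamma/\lambda),
\]
and Lemma \ref{lem:enlarge} completes the proof.
\end{IEEEproof}

\subsection{The minimax regret of the distributed system}

Let $V_{\rm cen}(T)$ be the infimum of $\max_i\overline R_i(A,L)$ over
all controllers, and $V_{\rm dis}(T)$ the infimum over all distributed
algorithms.

\begin{theorem}\label{thm:minimax}
Suppose that Assumptions \ref{as:holder} and \ref{as:iid} hold, and that
all costs are at most $1/2$. Then
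\[
\lim_{T\to\infty}\frac{V_{\rm dis}(T)}{V_{\rm cen}(T)}=1 .
\]
If, in addition, all costs are equal and all $q_i$ are equal, then for
large $T$ both quantities equal
\[
L^{2\gamma-1}(K/M)^{1-\gamma}\,T^\gamma
\]
up to factors depending only on $\alpha$, $d$, $\underline q$ and
$\overline q$.
\end{theorem}
\begin{IEEEproof}
Let $\delta=(KL^\sigma/(MT))^{1-\gamma}$ and
$\ell=(\delta/L)^{1/\alpha}$, so that $MT\ell^d=K/\delta^2$. Pack
$\lfloor1/(3\ell)\rfloor^d$ cubes of side $3\ell$ into $\cX$, and let
$C_l$ be their central subcubes of side $\ell$. Use the prior of Lemma
\ref{lem:bump} for learner 1, with $\delta_l=\delta$ and
$B=2\cdot3^d\overline q$. Each $U_l$ lies in the interior of its large
cube, so the expected number of contexts of all learners in $U_l$ is at
most $BK/(2\delta^2)$.

By Chebyshev's inequality, with probability tending to one uniformly in
$l$, the set $U_l$ contains at most $BK/\delta^2$ contexts and $C_l$
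contains at least $\underline qT\ell^d/2$ contexts of learner 1. Apply
Lemma \ref{lem:bump} given the contexts, and sum over $l$. For large
$T$,
\begin{equation}\label{eq:cenlow}
V_{\rm cen}(T)\ge c\,\delta T=c\,L^{2\gamma-1}(K/M)^{1-\gamma}T^\gamma,
\end{equation}
where $c>0$ depends only on $\alpha,d,\underline q,\overline q$. Theorem
\ref{thm:transfer} gives
\[
V_{\rm cen}(T)\le V_{\rm dis}(T)\le(1+\omega_T)V_{\rm cen}(T)
+\omega_TT^\gamma,
\]
and the limit follows from \eqref{eq:cenlow}.

In the symmetric case, let a controller serve the instances of each slot
in uniformly random order. It runs CoSteer on the merged stream, as a
single learner that owns all $K$ functions. By Corollary
\ref{cor:worst}, for large $T$ the total regret is at most a constant
depending on $\alpha$ and $d$ times
$L^{2\gamma-1}K^{1-\gamma}(MT)^\gamma$. By symmetry, each learner bears
a fraction $1/M$ of it. This matches \eqref{eq:cenlow}.
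\end{IEEEproof}

Since $K/M\le F_{\max}$, the leading term in the symmetric case is
bounded independently of the number of learners. The bound for CoS grows
linearly with $M$.

\section{Conclusion}\label{sec:conc}

Learners that exchange only instances and predictions can classify as
well as a centralized learner. This holds up to a constant factor on
every context sequence, and up to a factor tending to one for i.i.d.\
arrivals with known continuous positive densities.

The results have limits. Both algorithms rely on a common clock and on
reliable calls. They give no privacy guarantee, since the pattern of
calls carries information about the rewards. The constants in Section
\ref{sec:steer} grow quickly with $d$, and the error term in Theorem
\ref{thm:transfer} vanishes slowly. We have not computed the leading
constant itself, and we do not know whether the two minimax regrets also
agree to first order for arbitrary arrivals.

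\end{document}
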